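# Exact Convergence Rates of Neural-Network Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome weighted learning (OWL) selects an individualized treatment rule by minimizing a weighted surrogate loss. Wang (2026a) studied OWL over single-hidden-layer ReLU networks of bounded variation norm (NNOWL). For a Lipschitz loss and a target of Sobolev smoothness $t$ in dimension $d$, that work gives the rate $n^{-t/(d+5)}$, which known embeddings sharpen to $n^{-t/(d+3)}$. We determine the worst-case rate of the same estimator over nonnegative Lipschitz losses. For $t<(d+3)/2$, the exponent is $t/\{d+6t/(d+3)\}$ when $d\ge3$ and $2t/(2t+d+3)$ when $d\le3$. The upper and lower bounds match up to constants, apart from a logarithm at $d=3$, and both extend to targets that depend on a latent subspace. For the logistic loss, NNOWL attains the minimax regret $n^{-t/(2t+d)}$ in every dimension, with no logarithmic factor. The network is not truncated, and the target may be unbounded.

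*Keywords:* Combinatorial dimension; Individualized treatment rule; Localization; Minimax regret; Sobolev space; Variation norm

## 1 Introduction

An individualized treatment rule recommends a treatment from a patient's covariates. Its regret is the loss in expected outcome relative to the best rule. Such rules can be derived from a fitted outcome model (Qian and Murphy, 2011), or learned by weighted classification as in OWL (Zhao et al., 2012). Wang (2026b) develops calibration results and kernel rates for many OWL surrogates.

Wang (2026a) analyzes OWL over ReLU networks whose variation norm is at most $D$. The main result, Theorem 3.5 with Propositions 3.6 and 3.7, balances approximation error against an estimation error of order $D/\sqrt n$. For a target in $H^t(\mathbb R^d)$ with $t<(d+5)/2$, the excess surrogate risk is $O(n^{-t/(d+5)})$. As noted there, $d+5$ can be replaced by $d+3$. The embedding needed for this is proved by Mao, Siegel and Xu (2024), and the exponent $1/(d+3)$ for Lipschitz targets goes back to Bach (2017). We know of no better exponent for this estimator with a general Lipschitz loss.

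More is known for squared loss. Parhi and Nowak (2023) and Yang and Zhou (2024) obtain minimax rates up to logarithms on variation and Hölder balls; see also Li, Liu and Shi (2026). These results use the curvature of the loss and a bounded target, and Yang and Zhou truncate the fitted network. In Wang's setting the loss may have no curvature, the target may be unbounded, and the fitted network may be as large as $2D$. It was therefore unclear whether the exponent $t/(d+3)$ reflects the estimator or its analysis.

This article makes three contributions. First, for every nonnegative Lipschitz loss we reduce the factor $D$ in the estimation error to $D^{\max\{d/(d+3),1/2\}}$. The proof localizes the empirical process by first moments, which the risk controls without any curvature. Second, we prove that the resulting Sobolev exponent is exact for NNOWL. Third, for the logistic loss we obtain the minimax regret. The table compares the exponents of $1/n$ for $d\ge4$ and $t<(d+3)/2$.

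| Loss and criterion | Wang (2026a) | With the sharp embedding | This article |
|---|---|---|---|
| Lipschitz, surrogate risk | $\frac{t}{d+5}$ | $\frac{t}{d+3}$ | $\frac{t}{d+6t/(d+3)}$, exact for NNOWL |
| Logistic, surrogate risk | $\frac{t}{d+5}$ | $\frac{t}{d+3}$ | $\frac{2t}{2t+d}$, minimax |
| Logistic, regret | $\frac{t}{2d+10}$ | $\frac{t}{2d+6}$ | $\frac{t}{2t+d}$, minimax |

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Methodology

We observe $n$ independent copies of $O=(X,A,R)$. The covariate $X$ lies in the unit ball $\mathcal X\subset\mathbb R^d$, the treatment is $A\in\{-1,1\}$, and the reward is $R\ge0$. The propensity $\pi$ is known. Put $W=R/\pi(A,X)$ and
$$\mu_a(X)=\mathbb E[R\mid X,A=a]=\mathbb E[W\,\mathbb I(A=a)\mid X].$$
A score $f$ defines the rule $\operatorname{sign}f$, with $\operatorname{sign}0=1$. Its risks are
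$$\mathcal R(f)=\mathbb E[W\,\mathbb I\{A\ne\operatorname{sign}f(X)\}],\qquad \mathcal R_\ell(f)=\mathbb E[W\ell(Af(X))].$$
Their infima over measurable scores are $\mathcal R^*$ and $\mathcal R_\ell^*$. The regret is $\mathcal R(f)-\mathcal R^*$, and the excess surrogate risk is $\mathcal E(f)=\mathcal R_\ell(f)-\mathcal R_\ell^*$. We write $f_*$ for a real-valued minimizer of $\mathcal R_\ell$, when one exists.

Let $\mathcal K=S^{d-1}\times[-1,1]$, so that both radii in Wang (2026a) are normalized to one. The variation norm $V_1(f)$ is the least total variation of a signed measure $\nu$ such that
$$f(x)=\int_{\mathcal K}(w^\top x+b)_+\,d\nu(w,b),\qquad x\in\mathcal X.$$
The kernel norm $V_2(f)$ is the least $L_2(\rho_0)$ norm of a density of such a $\nu$ with respect to the uniform distribution $\rho_0$ on $\mathcal K$. Let $\mathcal B_D=\{f:V_1(f)\le D\}$. Its members are bounded by $2D$.

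With $P_n$ the empirical measure, the constrained NNOWL-Ridge estimator is any measurable choice of
$$\hat f_D\in\operatorname*{argmin}_{f\in\mathcal B_D}P_n\{W\ell(Af(X))\}.$$
By Carathéodory's theorem, this includes every minimizer over networks with $m\ge n+1$ neurons from $\mathcal K$ and output weights of $\ell_1$ norm at most $D$. NNOWL-Kernel minimizes the same criterion over $\{V_2\le D\}$.

## 3 Theoretical Results

Throughout, $W\le B$, and $\ell$ is nonnegative and $G$-Lipschitz with $\ell(0)\le G$. Convexity is not assumed. The only qualitative addition to the hypotheses of Wang (2026a) is that $\ell$ is bounded below, as the logistic, hinge, ramp and sigmoid losses are. Some such condition is needed for a bound sublinear in $D$, since for $\ell(u)=-u$ the estimation error is proportional to $D$.

For $1\le r\le d$, let $\mathcal P_{t,r}$ consist of the pairs $(\ell,P)$ as above for which $X$ has a density bounded by $L$ and
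$$f_*(x)=g_*(\mathbf U^\top x),\qquad \|g_*\|_{H^t(\mathbb R^r)}\le L,$$
for some unknown $d\times r$ matrix $\mathbf U$ with orthonormal columns. The case $r=d$ is ordinary Sobolev smoothness. In lower bounds we assume $B\ge2$, $G\ge4$, and $L$ larger than a constant depending on $d$ and $t$. Positive constants $c,C$ may depend on $d,t,B,G,L$, but not on $n$, $D$ or the pair $(\ell,P)$.

We use the exponents
$$s_r=\frac{r+3}2,\quad s=s_d,\quad p=\frac ds=\frac{2d}{d+3},\quad \theta=\frac{\max(p,1)}2,\quad \beta=\frac{2+p}4 .$$
Let $\bar n=n$ for $d\neq3$, and $\bar n=\lceil n/\log^3(en)\rceil$ for $d=3$.

### 3.1 Excess Risk Upper Bound

We use two known calibration inequalities, from Wang (2026a, Lemma 3.1) and Zhao et al. (2012).

**Lemma 3.1.** *For the logistic loss, $\mathcal R(f)-\mathcal R^*\le\sqrt{2B\mathcal E(f)}$. For the hinge loss, $\mathcal R(f)-\mathcal R^*\le\mathcal E(f)$.*

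### 3.2 Approximation Error

The embedding below is also known (Bach, 2023; Mao, Siegel and Xu, 2024).

**Lemma 3.2.** *We have $V_1(f)\le V_2(f)\le C\|f\|_{H^s(\mathbb R^d)}$. Moreover, for $t\le s_r$ there is a constant $C_1\ge1$ with the following property. For each $(\ell,P)\in\mathcal P_{t,r}$ and $k\ge1$, some $f_0$ satisfies*
$$V_1(f_0)\le C_1k^{s_r-t},\qquad \|f_0-f_*\|_{L_2(P_X)}\le Ck^{-t}.$$
*If $r=d$, then $V_1$ may be replaced by $V_2$.*

### 3.3 Estimation Error

For $D\ge1$, define
$$\delta=D\,\bar n^{-1/(2\theta)},\qquad \tau=(D^p/n)^{1/(2\beta)}.$$
The next theorem replaces Theorems 3.4 and 3.5 of Wang (2026a). It holds for any subclass of $\mathcal B_D$, and hence at any width. It needs no assumption on the law of $X$ in $\mathcal X$.

**Theorem 3.3.** *Let $D\ge1$ and $\mathcal F\subset\mathcal B_D$, and let $\hat f$ minimize the empirical surrogate risk over $\mathcal F$.*

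1. *With $\mathcal R_{\mathcal F}=\inf_{\mathcal F}\mathcal R_\ell$,*
$$\mathbb E\,\mathcal R_\ell(\hat f)-\mathcal R_{\mathcal F}\le C\big(\delta^\theta\mathcal R_{\mathcal F}^{1-\theta}+\delta\big).$$

2. *Let $\ell$ be the hinge loss. Suppose that $P\{|\mu_1(X)-\mu_{-1}(X)|\le u\}\le C_0u^q$ for all $u>0$, where $q>0$. Then, with $C$ depending also on $C_0$ and $q$,*
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\inf_{\mathcal F}\mathcal E+\delta^{\theta(q+1)/(1+\theta q)}+\delta\Big).$$

3. *Let $\ell$ be the logistic loss, and suppose that $f_*$ exists. Then*
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\inf_{\mathcal F}\mathcal E+\tau+\delta\Big),\qquad \mathbb E\,\mathcal R(\hat f)-\mathcal R^*\le C\Big(\inf_{\mathcal F}\mathcal E+\tau\Big)^{1/2}.$$

If $0\in\mathcal F$ and $\delta\le1$, part 1 gives an estimation error of order $D^\theta/\sqrt{\bar n}$, with $\theta<1$. The bound improves further when $\mathcal R_{\mathcal F}$ is small. Srebro, Sridharan and Tewari (2010) obtain improvements of that kind for smooth losses. Here the improvement comes from the combinatorial dimension of the class.

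### 3.4 Convergence Rates for NNOWL-Ridge with Lipschitz Losses

Our main result identifies the worst-case rate of $\hat f_D$.

**Theorem 3.4.** *Let $1\le r\le d$ and $0<t<s_r$, and set*
$$\alpha=\frac{t}{2t+\theta(r+3-2t)} .$$
*There is $c_*>0$ such that the following hold for all sufficiently large $n$.*

1. *With $D=C_1\bar n^{\alpha(s_r-t)/t}$, every pair in $\mathcal P_{t,r}$ satisfies $\mathbb E\,\mathcal E(\hat f_D)\le C\bar n^{-\alpha}$.*

2. *There is a pair in $\mathcal P_{t,r}$, with $\ell$ convex, nonincreasing and $\ell'(0)<0$, for which the following event has probability at least $1/2$: for every $D\le c_*n^{1/(2\theta)}$ and every minimizer,*
$$\mathcal E(\hat f_D)\ge cn^{-\alpha}.$$

3. *For every $D>c_*n^{1/(2\theta)}$, some pair in $\mathcal P_{t,r}$ and some choice of minimizer satisfy $\mathbb E\,\mathcal E(\hat f_D)\ge c$.*

4. *If $d\ge3$, part 2 holds for a single loss independent of $n$, with lower bound $cn^{-\alpha}/\log^2n$.*

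*In particular, for $d\ne3$,*
$$\inf_{D\ge0}\ \sup_{(\ell,P)\in\mathcal P_{t,r}}\ \sup_{\hat f_D}\ \mathbb E\,\mathcal E(\hat f_D)\asymp n^{-\alpha}.$$

Since $\theta<1$, the exponent $\alpha$ always exceeds $t/(r+3)$. It tends to $t/(r+3)$ as $d\to\infty$ with $r$ fixed. Thus the exponent from Bach's analysis can be improved in every fixed dimension, although no better exponent holds in all dimensions at once. For $r=d\ge3$ we have $\alpha=t/\{d+6t/(d+3)\}$.

Part 2 covers radii chosen from the data or by an oracle. Its range includes the radii allowed in Wang's Theorem 3.5(2), which are $O(\sqrt n)$.

The lower bound is specific to the estimator. For $r=d$, one may instead minimize over functions with $H^t$ norm at most $L$ and Fourier support in $\{\|\omega\|\le n^{1/d}\}$. This is a ball in a reproducing kernel Hilbert space whose kernel diagonal is of order $\int_{\|\omega\|\le n^{1/d}}(1+\|\omega\|^2)^{-t}d\omega$. The usual Rademacher bound then gives the faster rate $n^{-\min(t/d,1/2)}$, up to a logarithm at $t=d/2$.

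### 3.5 Convergence Rates for NNOWL-Ridge with the Logistic Loss

For the logistic loss, which is the loss used in Wang's numerical work, no estimator has a better regret rate.

**Theorem 3.5.** *Let $\ell$ be the logistic loss, $0<t\le(d+3)/2$, and $D=C_1n^{(s-t)/(2t+d)}$. Uniformly over $(\ell,P)\in\mathcal P_{t,d}$,*
$$\mathbb E\,\mathcal R(\hat f_D)-\mathcal R^*\le Cn^{-t/(2t+d)}.$$
*If also $t\ge(3-d)/2$, which is automatic for $d\ge3$, then*
$$\mathbb E\,\mathcal E(\hat f_D)\le Cn^{-2t/(2t+d)}.$$
*Both rates are minimax optimal among all estimators on this class.*

For smoother targets, the case $t=s$ gives surrogate risk $O(n^{-(d+3)/(2d+3)})$. This improves the rate $n^{-1/2}$ in the smooth case of Wang's Proposition 3.6.

### 3.6 Convergence Rates for NNOWL-Kernel

**Proposition 3.6.** *Theorem 3.4 with $r=d$ and Theorem 3.5 also hold for NNOWL-Kernel.*

## 4 Conclusions

The worst-case rate of NNOWL over nonnegative Lipschitz losses is polynomially faster than the earlier bounds and polynomially slower than the minimax rate. With the logistic loss, the same estimator has minimax regret for all smoothness up to $(d+3)/2$.

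Our constants depend on $d$, whereas Wang's estimation bound is dimension-free. We do not treat variable selection with growing $d$. A logarithmic gap remains in Theorem 3.4 at $d=3$. For $d\le2$ and $t<(3-d)/2$, we have determined the logistic regret rate but not the logistic surrogate rate.

## Supplementary Material

We use the following bump functions. Divide a fixed cube in $\mathbb R^m$ into $k^m$ equal cells. The *core* of a cell is the concentric cube with half its side. Let $\psi_l$ be rescaled copies of one smooth $[0,1]$-valued function, supported inside the $l$th cell and equal to one on its core. For $\gamma\ge0$,
$$\Big\|\sum_lb_l\psi_l\Big\|_{H^\gamma}\le C_\gamma k^\gamma\Big(k^{-m}\sum_lb_l^2\Big)^{1/2}.\tag{S1}$$
This follows from disjointness of the supports for integer $\gamma$, and by interpolation otherwise.

Put $a=d^{-1/2}$, $Q_1=[-a,0]\times[0,a]^{d-1}$ and $Q_2=[0,a]^d$. Both cubes lie in $\mathcal X$. We write $u_-=\max(-u,0)$ and
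$$L_f=W\ell(Af(X)),\qquad Z_f=L_f-L_{f_*}.$$
Standard empirical-process inequalities are taken from Boucheron, Lugosi and Massart (2013). The Varshamov–Gilbert and Assouad lemmas are in Tsybakov (2009).

### S.1 Proof of Lemma 3.2

We follow Mao, Siegel and Xu (2024). For a Schwartz function $f$, Fourier inversion in polar coordinates gives
$$f(x)=\int_{S^{d-1}}F_w(w^\top x)\,dw,\qquad F_w(u)=c_d\int_{\mathbb R}\hat f(yw)|y|^{d-1}e^{iyu}dy.$$
Plancherel's identity gives $\int\|F_w''\|_{L_2(\mathbb R)}^2dw\le C\|f\|_{H^s}^2$. By Taylor's formula at $-1$, on $\mathcal X$ the function $f$ is the sum of an affine function and
$$\int_{S^{d-1}}\int_{-1}^1F_w''(-b)(w^\top x+b)_+\,db\,dw.$$
This integral has $V_2$ norm and supremum norm at most $C\|f\|_{H^s}$. Since $\|f\|_\infty\le C\|f\|_{H^s}$, the affine coefficients obey the same bound. The densities $6b$ and $2dw_j$ represent the functions $1$ and $x_j$. Hence $V_2(f)\le C\|f\|_{H^s}$, and the bound extends to $H^s$ by density. Cauchy–Schwarz gives $V_1\le V_2$.

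Let $g_k$ be the Fourier truncation of $g_*$ to $\{\|\omega\|\le k\}$. Then $\|g_k-g_*\|_2\le Ck^{-t}$ and $\|g_k\|_{H^{s_r}}\le Ck^{s_r-t}$. Take $f_0(x)=g_k(\mathbf U^\top x)$. The claim follows because $\mathbf U$ maps unit vectors to unit vectors and $\mathbf U^\top X$ has a bounded density. ∎

### S.2 Entropy and Localization

Let $N(\epsilon,\cdot,\cdot)$ denote packing numbers. For $L_2$ of Lebesgue measure, the first bound below is due to Siegel and Xu (2024). We need it for all measures and higher moments.

**Lemma S.1.** *For $1\le q<\infty$, every probability measure $Q$ on $\mathcal X$, and $\epsilon>0$,*
$$\log N(\epsilon,\mathcal B_D,L_q(Q))\le C_q(D/\epsilon)^p,\qquad \log N(\epsilon,\mathcal B_D,L_\infty)\le C(D/\epsilon)^p\log(2+D/\epsilon).$$

*Proof.* By scaling, take $D=1$. Siegel (2023, Theorem 3) shows that each $f\in\mathcal B_1$ is uniformly within $Cm^{-1/p}$ of a network with $m$ neurons from $\mathcal K$ and output weights of $\ell_1$ norm at most one. Take $m\asymp\epsilon^{-p}$ and discretize the parameters at precision $c\epsilon/m$. This gives the second bound.

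Points $x_1,\dots,x_N$ are *$\gamma$-shattered* if there are levels $h_i$ such that, for every index set $I$, some $f\in\mathcal B_1$ has $f(x_i)\ge h_i+\gamma$ on $I$ and $f(x_i)\le h_i$ off $I$. Let $v(\gamma)$ be the largest such $N$. We first prove $v(\gamma)\le C\gamma^{-p}$. The argument combines the multiscale decomposition of Matoušek (1996) with a Gaussian measure argument in the manner of Gluskin (1989).

Suppose the points are $\gamma$-shattered, and put $y_i=(x_i,1)$. For $\chi\in\mathbb R^N$, subtract the two functions corresponding to $I=\{i:\chi_i>0\}$ and its complement. This gives
$$\gamma\|\chi\|_1\le2\sqrt2\sup_{z\in S^d}\Big|\sum_i\chi_i(z^\top y_i)_+\Big|.\tag{S2}$$

By Matoušek (1996, Lemma 6), for each $j\ge1$ there is $\mathcal N_j\subset S^d$ of size at most $C2^{jd}$ with the following property. Every $z\in S^d$ is within $2^{-j}$ of some $z'\in\mathcal N_j$ for which the signs of $z^\top y_i$ and $z'^\top y_i$ differ at no more than $2^{-j}N$ indices. Assign to each $z\in\mathcal N_j$, $j\ge2$, such a parent $z'\in\mathcal N_{j-1}$. Set
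$$e_z(i)=\mathbb I\{\operatorname{sign}(z^\top y_i)=1\}-\mathbb I\{\operatorname{sign}(z'^\top y_i)=1\},$$
omitting the second term when $j=1$.

Let $\mathcal V_j$ consist of the vectors $(e_z(i)z^\top y_i)_i$ and $(2^{-j}e_z(i)y_{il})_i$, for $z\in\mathcal N_j$ and $l\le d+1$. Each has at most $C2^{-j}N$ nonzero entries, all bounded by $C2^{-j}$. Its Euclidean norm is therefore at most $C2^{-3j/2}\sqrt N$. If $z\in\mathcal N_m$ has ancestors $z_1,\dots,z_m=z$, then
$$(z^\top y_i)_+=\sum_{j\le m}e_{z_j}(i)\{z_j^\top y_i+(z-z_j)^\top y_i\},\qquad\|z-z_j\|\le2^{1-j}.$$
This expansion uses $d+2$ vectors from each $\mathcal V_j$, with coefficients bounded by two.

Choose $J\ge1$ with $2^{Jd}\asymp N$. Let $\lambda_j=4^{j-J}$ for $j\le J$, and $\lambda_j=2^{j-J}$ for $j>J$. Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence a standard Gaussian vector $\chi$ satisfies $|\langle\chi,u\rangle|\le\lambda_j\|u\|_2$ for all $j$ and all $u\in\mathcal V_j$ with probability at least
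$$\exp\Big\{-C\sum_{j\le J}2^{jd}(1+J-j)-C\sum_{j>J}2^{jd}e^{-\lambda_j^2/2}\Big\}\ge e^{-CN}.$$
On the other hand, $P(\|\chi\|_1\le cN)\le(2cN)^N/N!\le(2ec)^N$. For small $c$, some $\chi$ therefore satisfies all the slab constraints and has $\|\chi\|_1>cN$. Since $\bigcup_j\mathcal N_j$ is dense in $S^d$, (S2) yields
$$c\gamma N\le C\sqrt N\sum_j\lambda_j2^{-3j/2}\le CN^{1/2-3/(2d)}.$$
Thus $v(\gamma)\le C\gamma^{-p}$.

Conversely, (S1) and Lemma 3.2 show that the centres of the $k^d$ cells of $Q_2$ are $ck^{-s}$-shattered. Hence $v(\gamma)\asymp\gamma^{-p}$ for small $\gamma$. Also $v(\gamma)=0$ for $\gamma>4$. It follows that $v(a_0\gamma)\le v(\gamma)/2$ for all $\gamma>0$, with a constant $a_0>1$.

Under this regularity condition, Rudelson and Vershynin (2006, Theorem 1.3 and its $L_q$ version stated after it) bound the $L_q(Q)$ entropy at scale $\epsilon$ by $C_qv(c_q\epsilon)$, uniformly over finitely supported $Q$. For general $Q$, apply the law of large numbers to a finite packing. ∎

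Part (a) of the next lemma is the first-moment localization. Part (b) is a weighted form of the usual variance localization (Bartlett, Bousquet and Mendelson, 2005).

**Lemma S.2.** *Let $D\ge1$ and $\mathcal G\subset\mathcal B_D$, and let $\phi(o,\cdot)$ be $1$-Lipschitz for every $o$. In each case below, put $S=\sup_{f\in\mathcal G}|(P_n-P)h_f|$.*

*(a) If $h_f=\phi(O,f(X))$ satisfies $|h_f|\le4D$ and $\mathbb E|h_f|\le u$ on $\mathcal G$, then*
$$\|S\|_4\le C(\delta^\theta u^{1-\theta}+\delta).$$

*(b) Let $h_f=\xi(O)\phi(O,f(X))$, where $|\xi|,|\phi|\le1$ and $\mathbb Eh_f^2\le u$ on $\mathcal G$. Then*
$$\mathbb ES\le C(\tau_\xi^\beta u^{1-\beta}+\tau_\xi),\qquad \tau_\xi=\{(D\|\xi\|_2)^p/n\}^{1/(2\beta)}.$$
*For $\xi=1$, the same bound holds for $\|S\|_4$.*

*Proof.* Let $\hat U=\mathbb E_\epsilon\sup_{\mathcal G}|n^{-1}\sum_i\epsilon_ih_f(O_i)|$, with independent random signs $\epsilon_i$, and let $U=\mathbb E\hat U$. Symmetrization and Talagrand's inequality give $\mathbb ES\le2U$ and
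$$\|S\|_4\le C\Big\{U+\big(\sup_{\mathcal G}\mathbb Eh_f^2/n\big)^{1/2}+\sup_{\mathcal G}\|h_f\|_\infty/n\Big\}.\tag{S3}$$

(a) Put $\hat u=\max(\sup_{\mathcal G}P_n|h_f|,D/n)\le4D$. Apply Dudley's bound in $L_2(P_n)$ to $\sqrt n\,\hat U$. Every member of the class has norm at most $2\sqrt{D\hat u}$, which bounds the contribution of the base point. By Lemma S.1, the scales below $\hat u$ contribute at most $CD^{p/2}\hat u^{1-p/2}$. Both terms are at most $CD^\theta\hat u^{1-\theta}$. It remains to treat the scales $\epsilon>\hat u$.

Suppose $d\ge4$. Hölder's inequality gives, for two members of the class,
$$\|h-h'\|_{L_2(P_n)}\le(2\hat u)^{4/9}\|h-h'\|_{L_{10}(P_n)}^{5/9}.$$
By Lemma S.1 with $q=10$, the entropy at scale $\epsilon$ is at most $C(D/\hat u)^p(\hat u/\epsilon)^{9p/5}$. Since $9p/5\ge72/35>2$, its square root integrates over $(\hat u,\infty)$ to at most $CD^{p/2}\hat u^{1-p/2}$.

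Suppose $d\le3$. Use $\|h-h'\|_{L_2(P_n)}^2\le2\hat u\|h-h'\|_\infty$ and the second bound of Lemma S.1. After substituting $\epsilon=y\sqrt{D\hat u}$, the contribution is at most
$$C\sqrt{D\hat u}\int_{n^{-1/2}}^4y^{-p}\sqrt{\log(2+y^{-2})}\,dy .$$
The integral is bounded for $d\le2$, and is at most $C\log^{3/2}(en)$ for $d=3$.

In all cases $\hat U\le C\delta^\theta\hat u^{1-\theta}$. Symmetrization and contraction give $\mathbb E\hat u\le u+4U+D/n$, and $D/n\le\delta$. By Jensen's inequality,
$$U\le C\delta^\theta(u+\delta+U)^{1-\theta},$$
so $U\le C(\delta^\theta u^{1-\theta}+\delta)$. We may assume $u\le4D$. The remaining terms in (S3) are then at most $C(\sqrt{Du/n}+D/n)$, which obeys the same bound.

(b) Write $\|\xi\|_n^2=P_n\xi^2$ and $\hat u=\sup_{\mathcal G}P_nh_f^2\le\|\xi\|_n^2$. Apply Lemma S.1 to the probability measure proportional to $\xi^2P_n$. Dudley's bound gives
$$\hat U\le Cn^{-1/2}(D\|\xi\|_n)^{p/2}\hat u^{1-\beta}.$$
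Contraction gives $\mathbb E\hat u\le u+8U$. By Hölder's inequality, $U\le C\tau_\xi^\beta(u+U)^{1-\beta}$, which proves the first claim. The second follows from (S3), since we may assume $u\le1\le D$. ∎

### S.3 Proof of Theorem 3.3

Fix $f_0\in\mathcal F$. Put $\Delta(f)=\mathcal R_\ell(f)-\mathcal R_\ell(f_0)$ and
$$S(u)=\sup\{|(P_n-P)(L_f-L_{f_0})|:f\in\mathcal F,\ \Delta(f)\le u\}.$$
We use the peeling implication
$$\|S(u)\|_4\le C\sqrt{\varepsilon u}\ \text{ for all }u\ge\varepsilon\quad\Longrightarrow\quad\mathbb E\Delta(\hat f)\le C'\varepsilon.\tag{S4}$$
Indeed, the event $u/2<\Delta(\hat f)\le u$ forces $S(u)>u/2$, so it has probability at most $C(\varepsilon/u)^2$. Summing over $u=2^j\varepsilon$ proves (S4). In each part below we take the infimum over $f_0$ at the end.

*Part 1.* Since $\ell\ge0$, the condition $\Delta(f)\le u$ implies $\mathbb E|L_f-L_{f_0}|\le2\mathcal R_\ell(f_0)+u$. Apply Lemma S.2(a) to $(L_f-L_{f_0})/(BG)$. As $\theta\ge1/2$, the hypothesis of (S4) holds with $\varepsilon=\delta^\theta\mathcal R_\ell(f_0)^{1-\theta}+\delta$.

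*Part 2.* We use the familiar $L_1$ margin inequality for the hinge loss (see Tarigan and van de Geer, 2006). Let $T$ denote clipping to $[-1,1]$, and take $f_*=\operatorname{sign}(\mu_1-\mu_{-1})$. Then
$$Z_f=WA(f_*-Tf)+W(|f|-1)_+\mathbb I(Af<0).$$
The first term has conditional mean $|\mu_1-\mu_{-1}|\,|f_*-Tf|$, and the second is nonnegative. Hence $\mathbb E|f_*-Tf|\le2C_0y^q+\mathcal E(f)/y$ for every $y>0$. Optimizing over $y$ gives
$$\mathbb E|Z_f|\le C\{\mathcal E(f)^\kappa+\mathcal E(f)\},\qquad\kappa=q/(q+1).$$
Take $\varepsilon=\mathcal E(f_0)+\delta^{\theta/\{1-\kappa(1-\theta)\}}+\delta$. For $u\ge\varepsilon$, Lemma S.2(a) gives
$$\|S(u)\|_4\le C\{\delta^\theta(u^\kappa+u)^{1-\theta}+\delta\}\le C\sqrt{\varepsilon u}.$$
Now apply (S4), noting that $\theta/\{1-\kappa(1-\theta)\}=\theta(q+1)/(1+\theta q)$.

*Part 3, surrogate risk.* The use of truncated log-likelihood ratios goes back at least to Wong and Shen (1995). Let $\sigma(u)=1/(1+e^{-u})$, $\mu=\mu_1+\mu_{-1}\le B$, and $z_f=\ell(Af)-\ell(Af_*)$. Optimality of $f_*$ gives $\mu_{\pm1}=\mu\,\sigma(\pm f_*)$. Since $e^{-z_f}=\sigma(Af)/\sigma(Af_*)$, we have $\mathbb E[W(e^{-z_f}-1)]=0$. Therefore
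$$\mathcal E(f)=\mathbb E[W(z_f+e^{-z_f}-1)]\ge e^{-1}\mathbb E[W\min(z_f^2,|z_f|)].$$
Split $Z_f=WTz_f+W(z_f-Tz_f)$. The preceding inequality gives
$$\mathbb E(WTz_f)^2\le eB\mathcal E(f),\qquad\mathbb E|W(z_f-Tz_f)|\le e\mathcal E(f).\tag{S5}$$
Subtract the same decomposition for $f_0$. After division by constants, Lemma S.2(b) applies to the first difference and Lemma S.2(a) to the second. For $u\ge\varepsilon=\mathcal E(f_0)+\tau+\delta$,
$$\|S(u)\|_4\le C(\tau^\beta u^{1-\beta}+\delta^\theta u^{1-\theta})\le C\sqrt{\varepsilon u}.$$
The claim follows from (S4).

*Part 3, regret.* Put $\bar Z_f=W\min(z_f,2)$ and $H(f)=\mathbb E\bar Z_f$. As above,
$$H(f)=\mathbb E[W\{\min(z_f,2)+e^{-z_f}-1\}]\ge e^{-1}\mathbb E[W\min(z_f^2,1)].\tag{S6}$$
Consider a point where $\operatorname{sign}f$ is not optimal, and let $\gamma=|\mu_1-\mu_{-1}|/\mu$. When $A$ is the optimal treatment, $z_f\ge\log(1+\gamma)\ge\gamma/2$. Thus $\mathbb E[W\min(z_f^2,1)\mid X]\ge\mu\gamma^2/8$ at that point. Cauchy–Schwarz gives
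$$\mathcal R(f)-\mathcal R^*\le\sqrt{8eBH(f)}.\tag{S7}$$

Write $\min(z,2)=\sum_{i\ge0}\chi_i(z)$, where
$$\chi_0(z)=\max\{-1,\min(z,2)\},\qquad\chi_i(z)=-\min\{(z+i)_-,1\}\quad(i\ge1).$$
Each $\chi_i$ is $1$-Lipschitz and satisfies $|\chi_i(z)|\le2\min(|z|,1)$. Since $z_f\ge-\ell(Af_*)$,
$$W\chi_i(z_f)=B\xi_i\chi_i(z_f),\qquad\xi_i=(W/B)\,\mathbb I\{\ell(Af_*)>i\}.$$
Moreover $\mathbb E[We^{\ell(Af_*)}]=2\mathbb E\mu\le2B$. Hence $\mathbb E\xi_i^2\le2e^{-i}$ and $\tau_{\xi_i}\le Ce^{-ci}\tau$. Apply Lemma S.2(b) to each term, using (S6), and sum over $i$:
$$\mathbb E\bar S(u)\le C(\tau^\beta u^{1-\beta}+\tau),\qquad\bar S(u)=\sup_{f\in\mathcal F,\,H(f)\le u}|(P_n-P)\bar Z_f| .$$

Set $\varepsilon=\mathcal E(f_0)+\tau$. By (S5) and $1/n\le\tau$, we have $\mathbb E|P_nZ_{f_0}|\le C\varepsilon$. Also $P_n\bar Z_{\hat f}\le P_nZ_{\hat f}\le P_nZ_{f_0}$. The event $u/2<H(\hat f)\le u$ therefore forces $\bar S(u)+|P_nZ_{f_0}|>u/2$. For $u\ge\varepsilon$, its probability is at most $C(\varepsilon/u)^\beta$. Since $\beta>1/2$, dyadic summation gives $\mathbb E\,H(\hat f)^{1/2}\le C\sqrt\varepsilon$. Now use (S7). ∎

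### S.4 Proof of Theorem 3.4

**Part 1.** Take $k=\bar n^{\alpha/t}$ in Lemma 3.2. Lipschitz continuity gives $\inf_{\mathcal B_D}\mathcal E\le Ck^{-t}$. Since $\sqrt{\bar n}=k^{t+\theta(s_r-t)}$, we have $\delta^\theta=D^\theta/\sqrt{\bar n}\le Ck^{-t}$, and hence also $\delta\le Ck^{-t}$. Apply Theorem 3.3(1) with $\mathcal R_{\mathcal F}\le\mathcal R_\ell(0)\le BG$.

**Part 2.** The target will oscillate on $Q_1$, which rules out small radii. The conditional risk will be nearly flat on $Q_2$, where larger radii fit noise. The comparison of empirical maxima below is in the spirit of Birgé and Massart (1993) and Chatterjee (2014).

*Step 1: construction.* Set
$$\varepsilon=c_0n^{-\alpha},\quad k=\lfloor\varepsilon^{-1/t}\rfloor,\quad D_0=c_1\varepsilon k^{s_r},\quad M=\begin{cases}1,&d\ge3,\\ D_0/K,&d\le2.\end{cases}$$
We choose the constants in the order $c_1,c_2,c_3,\eta,c_*,K,c_0$, and then take $n$ large. Since $t<s_r$, we have $D_0\to\infty$. We may therefore assume $D_0\ge K\ge1$ and $\varepsilon\le1/2$. Define
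$$\ell(u)=(1-\varepsilon-u)_++(1-u)_++M^{-1}(1+M-u)_+ .$$
Its Lipschitz constant is $\Lambda=2+1/M\le3$. Also $\ell(0)\le4$ and $\ell(-1)\le7$.

Divide $[-a,0]\times[0,a]^{r-1}$ into $k^r$ cells, and let $Q$ be uniform on the union of their cores. With probability $1/2$, draw $X$ from $Q\otimes\mathrm{Unif}[0,a]^{d-r}$. Otherwise draw it uniformly from $Q_2$. The density of $X$ is bounded in terms of $d$.

Let $\psi_0$ be a fixed smooth compactly supported function equal to one on the unit ball of $\mathbb R^r$. For $\omega\in\{0,1\}^{k^r}$, put
$$g_\omega=\psi_0-\varepsilon\sum_{l\ge1}\omega_l\psi_l,\qquad f_*(x)=g_\omega(x_1,\dots,x_r).$$
By (S1), $\|g_\omega\|_{H^t}\le C$. On the support of $X$, the function $f_*$ takes only the values $1-\varepsilon$ and $1$, and it equals $1$ on $Q_2$.

Let $\pi=1/2$. If $A=1$, set $R=1$. If $A=-1$, let $R$ be Bernoulli with mean $\mu_{-1}(X)$, where
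$$\Lambda\mu_{-1}=\begin{cases}3/2+1/M&\text{on }Q_1\cap\{f_*=1-\varepsilon\},\\ 1/2+1/M&\text{on }Q_1\cap\{f_*=1\},\\ (1+\varepsilon)/M&\text{on }Q_2.\end{cases}$$
The conditional risk $\ell(u)+\mu_{-1}\ell(-u)$ is convex, with slope $\ell'(u)+\Lambda\mu_{-1}$ for $u>0$. On $Q_1$, its one-sided slopes at $f_*$ are $-1/2$ and $1/2$. On $Q_2$, they are $-1+\varepsilon/M$ and $\varepsilon/M$. Thus $f_*$ minimizes the risk, and $(\ell,P)\in\mathcal P_{t,r}$.

Define
$$\tilde y_f=|f-f_*|\,\mathbb I_{Q_1}+(1-f)_+\mathbb I_{Q_2},\qquad y_f=\min(\tilde y_f,1),\qquad v_f=\min\{(f-1)_+/M,1\}\,\mathbb I_{Q_2}.$$
The slopes above imply
$$\mathcal E(f)\ge\tfrac12\mathbb E\tilde y_f+\varepsilon\,\mathbb Ev_f.\tag{S8}$$
Let $\xi=\mathbb I_{Q_2}(X)\,W\{M\Lambda\,\mathbb I(A=-1)-\mathbb I(A=1)\}$. For $X\in Q_2$,
$$|\xi|\le6M,\qquad\mathbb E[\xi\mid X]=\varepsilon,\qquad4M\le\mathbb E[\xi^2\mid X]\le11M.\tag{S9}$$
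On $Q_2\cap\{f\ge1\}$ we have $Z_f\ge\xi v_f$, with equality if $f\le1+M$. Elsewhere $Z_f\ge-2\min(3|f-f_*|,7)$. Consequently
$$Z_f\ge\xi v_f-14y_f.\tag{S10}$$

*Step 2: radii $D\le D_0$.* For $f\in\mathcal B_{D_0}$, let $\bar f$ be its average over the last $d-r$ coordinates in $[0,a]^{d-r}$. Fixing these coordinates turns a neuron into $(w'^\top x'+b')_+$, with $\|w'\|\le1$ and $|b'|\le2$. On the unit ball of $\mathbb R^r$, this function is either affine or a bounded multiple of a dictionary element. Hence $\bar f$ has $r$-dimensional variation norm at most $CD_0$.

By Lemma S.1 in dimension $r$, these averages can be covered by $\exp(Cc_1^{r/s_r}k^r)$ balls of radius $\varepsilon/40$ in $L_1(Q)$. The Varshamov–Gilbert lemma gives at least $2^{k^r/8}$ functions $g_\omega$ at mutual $L_1(Q)$ distance at least $\varepsilon/8$. For small $c_1$, one of them is at distance at least $\varepsilon/40$ from every $\bar f$. Fix this $\omega$. Jensen's inequality and (S8) give
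$$\mathcal E(f)\ge\varepsilon/160\qquad\text{for all }f\in\mathcal B_{D_0}.$$

*Step 3: the gain from fitting noise.* Consider the integers $j\ge0$ for which $D_j=2^jD_0\le c_*n^{1/(2\theta)}$, where $c_*\le1$. Put
$$N_j=(D_j/M)^p\ge(2^jK)^p,\qquad\Gamma_j=\sqrt{MN_j/n}.$$
Either $M=1$ and $p\ge1$, or $1\le M\le D_j$ and $p<1$. In both cases
$$\sqrt{D_j^p/n}\le\Gamma_j\le D_j^\theta/\sqrt n\le c_*^\theta.\tag{S11}$$

Divide $Q_2$ into $k_j^d$ cells, where $k_j=\lfloor c_2(D_j/M)^{1/s}\rfloor$. For $K$ large, $k_j^d\asymp N_j$. With the bumps of this partition, define
$$f_j=1+M\sum_l\mathbb I\{P_n(\xi\psi_l)<0\}\,\psi_l,\qquad T_j=\sum_l\{P_n(\xi\psi_l)\}_- .$$
For small $c_2$, Lemma 3.2 and (S1) give $V_2(f_j)\le C+CMk_j^s\le D_j$. Since $|f_j-f_*|\le\varepsilon$ on $Q_1$ and $1\le f_j\le1+M$ on $Q_2$,
$$P_nZ_{f_j}\le6\varepsilon-T_j.\tag{S12}$$

Let $Y_l=(P_n-P)(\xi\psi_l)$. By (S9) and $MN_j\le n$,
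$$\mathbb EY_l^2\asymp\frac M{nN_j},\qquad\mathbb EY_l^4\le C\Big\{\frac{M^3}{n^3N_j}+\Big(\frac M{nN_j}\Big)^2\Big\}\le C(\mathbb EY_l^2)^2.$$
Hölder's inequality gives $\mathbb E(Y_l)_-=\frac12\mathbb E|Y_l|\ge c\sqrt{M/(nN_j)}$. Since $0\le\sum_lP(\xi\psi_l)\le\varepsilon$ and each summand is nonnegative, there is $c_3>0$ such that
$$\mathbb ET_j\ge4c_3\Gamma_j-\varepsilon.$$

*Step 4: functions of small risk gain less.* For $0<\eta\le1$, let
$$\mathcal A_j=\{f\in\mathcal B_{2D_j}:\tfrac12\mathbb Ey_f+\varepsilon\,\mathbb Ev_f\le\eta\varepsilon\},$$
$$T_j'=\sup_{f\in\mathcal A_j}\{|(P_n-P)(\xi v_f)|+14|(P_n-P)y_f|\},$$
with $T_j'=0$ if $\mathcal A_j$ is empty. By (S10),
$$P_nZ_f\ge-T_j'-28\varepsilon\qquad\text{for }f\in\mathcal A_j.\tag{S13}$$

The function $v_f$ is a $1$-Lipschitz transform of $f/M\in\mathcal B_{2D_j/M}$. Apply Lemma S.2(b) to it with multiplier $\xi/(6M)$. By (S9), we may take $u=C\eta/M$, and the corresponding $\tau_\xi$ is at most $C\Gamma_j^{1/\beta}/M$. Apply the lemma also to $y_f$, with multiplier $1$ and $u=\eta$, and use (S11). Together these give
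$$\mathbb ET_j'\le C(\eta^{1-\beta}\Gamma_j+\Gamma_j^{1/\beta}).$$
Since $\beta<1$, this is at most $c_3\Gamma_j$ when $\eta$ and $c_*$ are small.

*Step 5: comparison.* Replacing $O_i$ by $O_i'$ changes $T_j-T_j'$ by at most $C(|\xi(O_i)|+|\xi(O_i')|+1)/n$. By the Efron–Stein inequality, its variance is at most $CM/n=C\Gamma_j^2/N_j$. Its mean is at least $3c_3\Gamma_j-\varepsilon$. Chebyshev's inequality shows that
$$T_j-T_j'>2c_3\Gamma_j-\varepsilon\quad\text{for all admissible }j,$$
except with probability at most $\sum_jC/N_j\le CK^{-p}$. Choose $K$ so that this probability is at most $1/2$.

By the definition of $M$, we have $\Gamma_0\ge c(K)D_0^\theta/\sqrt n$. Since $1/(2\alpha)=1+\theta(s_r-t)/t$, it follows that $\Gamma_0/\varepsilon\ge c(K)c_0^{-1/(2\alpha)}$. Choose $c_0$ so small that $2c_3\Gamma_0\ge35\varepsilon$.

On the event above, $T_j-T_j'>34\varepsilon$ for every admissible $j$. By (S12) and (S13), $f_j$ then has strictly smaller empirical risk than every member of $\mathcal A_j$. For $D\in[D_j,2D_j]$ the function $f_j$ is feasible, so no minimizer lies in $\mathcal A_j$. By (S8), every minimizer has $\mathcal E(\hat f_D)>\eta\varepsilon$. Together with Step 2, this proves part 2.

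**Part 3.** Take the hinge loss, $\pi=1/2$ and $R=\mathbb I(A=1)$. Then $f_*=1$ is optimal and $\mathcal E(f)=\mathbb E(1-f)_+$. Any feasible function equal to one at all sample points is a minimizer. Let $\eta>0$ be a new small constant.

If $d\ge3$, let $X$ be uniform on $Q_2$, divided into $k^d$ cells with $k=\lceil n^{1/d}\rceil$. Mark $\lfloor\eta k^d\rfloor$ cells. Let $f=1-\sum\psi_l$, summing over the marked cells that contain no observation. By (S1), $V_2(f)\le C+C\sqrt\eta\,n^{1/p}\le D$. Each cell is empty with probability at least $1/4$, so $\mathbb E\,\mathcal E(f)\ge c\eta$.

If $d\le2$, spread mass $1/n$ uniformly on $\mathcal X\cap\{x_1>1/2\}$ and the rest uniformly on $Q_1$. Let $\psi$ be a fixed smooth function that vanishes for $x_1\le0$ and equals one for $x_1>1/2$. The function $1-\eta n\psi$ is feasible and has excess risk $\eta$. It is a minimizer whenever no observation has $x_1>1/2$, an event of probability at least $1/4$.

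**Part 4.** Here $M=1$. Use
$$\ell(u)=\sum_{i\ge2}i^{-2}(1-2^{-i}-u)_++(1-u)_++(2-u)_+,\qquad\Lambda=2+\sum_{i\ge2}i^{-2}<3 .$$
Round $\varepsilon$ down to a number $2^{-i}$, so that $i\asymp\log n$. On $Q_1$, let $\Lambda\mu_{-1}$ be the average of the one-sided slopes of $-\ell$ at $f_*$. On $Q_2$, keep $\Lambda\mu_{-1}=1+\varepsilon$. Then (S8) holds with its right side multiplied by $i^{-2}$, and (S9) and (S10) are unchanged. Steps 2–5 give the lower bound $c\,i^{-2}\varepsilon$. ∎

### S.5 Proofs of Theorem 3.5 and Proposition 3.6

*Upper bounds.* Take $k=n^{1/(2t+d)}$ in Lemma 3.2. The conditional logistic risk is stationary at $f_*$ and has second derivative at most $B/4$. Hence $\mathcal E(f_0)\le Ck^{-2t}$. Since $ps=d$, we have $D^p/n\asymp k^{-t(2+p)}$, and so $\tau\asymp k^{-2t}$. The regret bound follows from Theorem 3.3(3).

For the surrogate bound, it remains to check that $\delta\le Ck^{-2t}$. This holds in each of the following cases.

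- If $d\ge4$, then $\delta\asymp k^{-t(2+p)/p}$ and $p<2$.
- If $d=3$, then $\delta\le Ck^{-3t}\log^3(en)$.
- If $d\le2$, then $\delta\asymp k^{s-d-3t}$, and $t\ge s-d=(3-d)/2$ by assumption.

*Lower bounds.* Divide $Q_2$ into $k^d$ cells with $k=\lceil n^{1/(2t+d)}\rceil$, and let $X$ be uniform on their cores. For $\omega\in\{-1,1\}^{k^d}$, put $f_\omega=ck^{-t}\sum_l\omega_l\psi_l$. Let $\pi=1/2$, and let $R$ be Bernoulli with mean $\sigma(Af_\omega(X))$. Then $f_*=f_\omega$, and the pair belongs to $\mathcal P_{t,d}$ by (S1).

If two vectors $\omega$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding sample laws is at most $Cc^2nk^{-2t-d}$. This is at most $1/2$ for small $c$. For any rule, the two regrets incurred on that core sum to at least $c'k^{-t-d}$. Assouad's lemma gives worst-case expected regret at least $c''k^{-t}$ for every estimator. Lemma 3.1 and Jensen's inequality then give a lower bound of order $k^{-2t}$ for the surrogate risk.

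*Kernel estimator.* The ball $\{V_2\le D\}$ is contained in $\mathcal B_D$, so Theorem 3.3 and Steps 2 and 4 of Section S.4 apply to it. When $r=d$, every comparison function in the preceding proofs is feasible for $V_2$ by Lemma 3.2. The proofs therefore apply to NNOWL-Kernel. ∎
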